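# Mean, Trimmed Fit or Mode: A Sharp Penalty Threshold for Mode-Based Additive Models with Many Irrelevant Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-based additive models combine a kernel density criterion with two Lasso-type penalties, and they are expected to learn the conditional mode as the bandwidth vanishes. We determine how small the penalties can be. We consider independent uniform covariates, a periodic Sobolev kernel, finitely many relevant variables, polynomial dimension $p\ge n^3$, and the usual ratio between the penalties. The limit is governed by one explicit number $\tau_n$. If $\tau_n\to0$ and the noise has finite variance, the estimator converges to the least-squares target. If $\tau_n$ has a finite positive limit, the estimator asymptotically optimizes a trimmed least-squares criterion. If $\tau_n\to\infty$, it is consistent for the modal metric, under side conditions that hold for all vanishing penalties when the Sobolev order exceeds $3/4$. The tuning of Deng, Chen, Song and Pan lies in the first regime. Hence their error bound cannot hold uniformly in the dimension, and consistency requires polynomially larger penalties.

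**Keywords:** modal regression; additive models; reproducing kernel Hilbert spaces; benign overfitting; phase transition

## 1. Introduction

Sparse additive models make nonparametric regression feasible when there are more covariates than observations [2,3]. In a reproducing kernel Hilbert space (RKHS), they are commonly fitted by penalizing both the empirical norm and the RKHS norm of each component. This two-fold penalty is well understood for the squared loss [4,5] and the quantile loss [6].

Under skewed or contaminated noise, the conditional mode is an attractive target. It can be learned by maximizing a kernel density estimate of the residuals at zero [7,8], and sparse versions were developed in [9,10]. In this literature the bandwidth $\sigma$ selects the target: a vanishing bandwidth gives the mode, and a diverging one gives the mean [8,11]. Deng et al. [1] combined this criterion with the two-fold penalty. For eigenvalue decay $\ell^{-1/\alpha}$, they stated an excess error bound of order $n^{-1/(4+4\alpha)}$, up to logarithmic factors.

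This paper finds the smallest penalties $(\lambda_1,\lambda_2)$ under which any vanishing error bound can hold. We take independent uniform covariates, a periodic Sobolev kernel, a fixed number of relevant variables and $n^3\le p\le n^{O(1)}$. We keep the ratio $\lambda_2/\lambda_1$ of [1], up to a factor $n^{o(1)}$, and let $\sigma\to0$. The target is then selected by a number
$$\tau_n\asymp\sigma\sqrt n\,\lambda_1^{1-\alpha}\lambda_2^{\alpha}.$$

- If $\tau_n\to0$ and the noise has finite variance, the estimator converges in $L_2$ to the least-squares target. This is the **conditional mean** whenever the model contains it.
- If $\tau_n\to\tau\in(0,\infty)$, the estimator asymptotically optimizes a **trimmed least-squares** criterion, whatever the shape of the smoothing kernel.
- If $\tau_n\to\infty$, the excess error relative to the **conditional mode** vanishes. This requires two side conditions, which hold when $\lambda_1\to0$ and $\alpha<2/3$.

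The parameters of [1] give $\tau_n\to0$. With independent Gamma noise, their estimator has an excess error that tends to a positive constant.

Our analysis builds on the study of benign overfitting [12]. Many uninformative features can act as a regularizer [13], and an interpolator need not optimize the loss used to train it [14]. Minimum-norm interpolation for general norms and distributions was recently studied in [15]. The closest work is that of Zhou et al. [16], who bounded the population Moreau envelope of a loss by its empirical value and a complexity term, for Gaussian linear models. Such bounds can fail for other designs [17].

We borrow the envelope idea and its Gaussian proof. Our problem needs the bound with its exact constant, for non-Gaussian additive features, and with an error that is negligible on a shrinking residual window. We obtain this by combining Maurey's sampling argument [18] with Lindeberg's method in the form used in [19,20]. To our knowledge, neither the three limits nor the threshold between them was known for mode-based estimators.

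Section 2 describes the model. Section 3 proves the limit theorem, Section 4 applies it to an explicit example, and Section 5 concludes.

## 2. Methodology

### 2.1. Modal Regression

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)\in[0,1]^p\times\mathbb R$, where
$$Y=f^*(X)+\epsilon,\qquad f^*(X)=\sum_{j\in\mathcal S}f_j^*(X_j).$$
The conditional density $q(\cdot\,|\,x)$ of $\epsilon$ is maximized at zero. We write $P$ and $P_n$ for population and empirical averages. The symbols $\mathbb P$ and $\mathbb E$ refer to the sample and to auxiliary randomness.

For a predictor $f$, put $E_f=Y-f(X)$. The mode-based metric $\mathcal R(f)$ is the density of $E_f$ at zero, and $f^*$ maximizes it [8]. Its empirical version is
$$\hat{\mathcal R}^\sigma(f)=\sigma^{-1}P_n\phi(E_f/\sigma).$$
Throughout, $\phi$ is a continuous even density that is nonincreasing on $[0,\infty)$ and satisfies $\phi\le C\chi$, where $\chi(z)=(1+z^2)^{-1}$. The Gaussian, Epanechnikov, logistic and sigmoid kernels all qualify.

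We also need the criterion
$$\mathcal T_\tau(f)=\sup_{\mathcal A}\big\{P(\mathcal A)-\tau\|E_f\mathbf 1_{\mathcal A}\|_2\big\},$$
where $\mathcal A$ ranges over events. Since $E_f$ has a density, events of the form $\{|E_f|\le t\}$ suffice. For fixed $P(\mathcal A)$, maximizing over $f$ is population least trimmed squares [21]. The parameter $\tau$ determines how much is trimmed.

### 2.2. Mode-Based Sparse Additive Models

Fix $\alpha\in(0,1)$. Let $e_0=1$, and for $\ell\ge1$ let $e_\ell(u)=\sqrt2\cos2\pi\ell u$ and $e_{-\ell}(u)=\sqrt2\sin2\pi\ell u$. We use the kernel
$$K(u,v)=\sum_{\ell\in\mathbb Z}b_\ell e_\ell(u)e_\ell(v),\qquad b_\ell=c_\alpha(1+|\ell|)^{-1/\alpha},\qquad\sum_\ell b_\ell=1.$$
Its RKHS is the periodic Sobolev space of order $1/(2\alpha)$. Under the uniform distribution, it satisfies Assumptions 1 and 2 of [1] with exponent $\alpha$.

For fixed $r\ge1$, let $\mathcal F=\{\sum_{j\le p}f_j:\|f_j\|_K\le r\}$. An additive function is always given together with its components. The estimator of [1] is any measurable choice of
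$$\hat f\in\arg\max_{f\in\mathcal F}\Big\{\hat{\mathcal R}^\sigma(f)-\lambda_1\sum_{j=1}^p\|f_j\|_n-\lambda_2\sum_{j=1}^p\|f_j\|_K\Big\},\tag{1}$$
where $\|f_j\|_n^2=n^{-1}\sum_if_j(x_{ij})^2$. Its limits are described through the closed convex set
$$\mathcal F_{\mathcal S}=\Big\{c+\sum_{j\in\mathcal S}f_j:\ c\in\mathbb R,\ \|f_j\|_K\le r\Big\}.$$

## 3. Error Analysis

We work under two assumptions.

**Assumption 1.** *$X$ is uniform on $[0,1]^p$, with $n^3\le p\le n^{C}$. The set $\mathcal S$ and the law of $(X_{\mathcal S},Y)$ do not depend on $n$, and $(X_{\mathcal S},Y)$ is independent of the other coordinates. Each $f_j^*$ is centered, with $\|f_j^*\|_K\le1$. The densities $q(\cdot\,|\,x)$ are bounded by a constant $B$ and are $B$-Lipschitz.*

**Assumption 2.** *The tuning parameters are positive and deterministic, $\sigma\to0$, and $\gamma:=\lambda_2/\lambda_1=n^{-1/(2+2\alpha)+o(1)}$.*

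For a univariate function $g=\sum_\ell g_\ell e_\ell$, put $N(g)=\|g\|_2+\gamma\|g\|_K$. Then
$$N(g)^2=\inf_{0<\theta<1}\sum_\ell\frac{g_\ell^2}{a_\ell(\theta)},\qquad\frac1{a_\ell(\theta)}=\frac1\theta+\frac{\gamma^2}{(1-\theta)b_\ell}.\tag{2}$$
Define the effective dimension
$$D=\max_\theta\sum_{\ell\ne0}a_\ell(\theta)\asymp\gamma^{-2\alpha}=n^{\alpha/(1+\alpha)+o(1)}.$$
The exponent $\alpha/(1+\alpha)$ lies strictly between $0$ and $1/2$. For centered $g$, the Cauchy–Schwarz inequality gives
$$|g|_1:=\sum_\ell|g_\ell|\le\sqrt D\,N(g),\qquad\|g\|_\infty\le\sqrt2\,|g|_1.\tag{3}$$

Set
$$\Omega(f)=\sqrt{\frac Dn}\sum_jN(f_j),\qquad\tau_n=\frac{\sigma\lambda_1}{\phi(0)}\sqrt{\frac nD}\asymp\sigma\sqrt n\,\lambda_1^{1-\alpha}\lambda_2^\alpha.$$
Let $\hat\Omega$ be $\Omega$ with $\|\cdot\|_n$ in place of $\|\cdot\|_2$. Put $\varphi_a(z)=\phi(z/a)/\phi(0)$ for $a>0$, and $\varphi_0=\mathbf 1_{\{0\}}$. Multiplying (1) by $\sigma/\phi(0)$ shows that $\hat f$ maximizes
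$$J(f)=P_n\varphi_\sigma(E_f)-\tau_n\hat\Omega(f).$$

The idea of the proof is that the irrelevant covariates can move the fitted values by any vector $u$, at a cost $\Omega\approx\|u\|_n:=|u|/\sqrt n$. Lemma 2 constructs such a move. Lemma 4 shows that no additive function gains more from the sample than such a move would.

**Lemma 1.** *(i) Uniformly over $f$, $\hat\Omega(f)=(1+o_{\mathbb P}(1))\Omega(f)$.*

*(ii) Let $\xi_1,\dots,\xi_p$ be standard Gaussian sequences indexed by $\ell\neq0$, and let $N^*(\xi)=\sup\{\sum_{\ell\ne0}\xi_\ell g_\ell:N(g)\le1\}$. Then $\mathbb E(\max_jN^*(\xi_j)-\sqrt D)_+^2=o(D)$.*

**Proof.** (i) The Hilbert norm $(\|g\|_2^2+\gamma^2\|g\|_K^2)^{1/2}$ is at most $N(g)$, and its kernel is bounded by $CD$. Apply Hoeffding's inequality in Hilbert space [22] to the $p$ empirical covariance operators, in the Hilbert–Schmidt norm. With probability tending to one, for all coordinates and all $g$,
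$$\big|\|g\|_n^2-\|g\|_2^2\big|\le CD\sqrt{\log p/n}\;N(g)^2=o(1)N(g)^2.$$

(ii) By (2), $N^*(\xi)^2\le\sup_\theta\sum_{\ell\ne0}a_\ell(\theta)\xi_\ell^2$. The weights are at most one and decrease in $|\ell|$. For $\delta>0$, summation by parts therefore gives
$$N^*(\xi)^2\le(1+\delta)D+\sup_{m\ge0}\sum_{0<|\ell|\le m}(\xi_\ell^2-1-\delta).$$
The supremum is almost surely finite, and its law does not depend on $n$. So the median of $N^*(\xi)$ is at most $(1+o(1))\sqrt D$. Since $N^*$ is 1-Lipschitz and $\log p=o(D)$, Gaussian concentration and a union bound finish the proof. □

**Lemma 2.** *Fix $f_0\in\mathcal F_{\mathcal S}$. With probability tending to one, for every $u\in\mathbb R^n$ with $\|u\|_n\le n$ there is $f\in\mathcal F$ such that*
$$f(x_i)=f_0(x_i)+u_i\quad(i\le n),\qquad\hat\Omega(f)\le(1+o(1))\|u\|_n+C\sqrt{D/n}.$$

**Proof.** Let $\theta$ attain $D$, and let $K_\theta(u,v)=\sum_{\ell\ne0}a_\ell(\theta)e_\ell(u)e_\ell(v)$. This kernel equals $D$ on the diagonal. With $p'=p-|\mathcal S|$, put
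$$G_j=\big(K_\theta(x_{ij},x_{i'j})\big)_{i,i'},\qquad G=\frac1{p'D}\sum_{j\notin\mathcal S}G_j.$$
The matrix $G$ has unit diagonal. Its other entries are centered, with variance at most $1/p'$. Hence $\mathbb E\|G-I\|_F^2\le n^2/p'\to0$.

Set $v=G^{-1}u$ and $g_j=(p'D)^{-1}\sum_iv_iK_\theta(x_{ij},\cdot)$ for $j\notin\mathcal S$. Then $\sum_jg_j(x_{ij})=u_i$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_jN(g_j)\le\frac1{p'D}\sum_j\sqrt{v^TG_jv}\le\sqrt{\frac{v^TGv}{D}}=(1+o(1))\sqrt{\frac nD}\,\|u\|_n.$$
Also $\|g_j\|_K\le N(g_j)/\gamma\le2n\|u\|_n/(p'\gamma)\to0$. Take $f=f_0+\sum_jg_j$, dividing the constant term of $f_0$ equally among the coordinates outside $\mathcal S$. Then $f\in\mathcal F$, and Lemma 1(i) gives the bound. □

The next lemma lets us delete small components at random while changing few fitted values appreciably.

**Lemma 3.** *Let $L\le n$ and $k\ge d:=\lceil L\log^2n\rceil$ be positive integers. For large $n$, the following holds with probability at least $1-n^{-3}$. For all centered trigonometric polynomials $v_j$ of degree at most $L$ with $\|v_j\|_2\le1$, and all $t_j\in[0,1]$ with $\sum_jt_j\le k$, fewer than $d$ indices $i$ satisfy $\sum_jt_jv_j(x_{ij})^2>4k$.*

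**Proof.** Let $\Phi=(e_\ell)_{0<|\ell|\le L}$, so that $|\Phi|^2=2L$ and $\int\Phi\Phi^T=I$. For a set $\mathcal I$ of $d$ rows, let $\Lambda_j$ be the largest eigenvalue of $\sum_{i\in\mathcal I}\Phi(x_{ij})\Phi(x_{ij})^T$. Independent matrices $0\preceq V_i\preceq I$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iV_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i\mathbb EV_i\Big)$$
by [23]. Consequently, $\mathbb Ee^{\Lambda_j/(2L)}\le2Le^{(e-1)d/(2L)}\le e^{d/L}$.

The columns are independent. So the sum of $\Lambda_j$ over $d$ given columns exceeds $4d^2$ with probability at most $e^{-d^2/L}\le e^{-d\log^2n}$. Take a union bound over at most $(np)^d$ choices of rows and columns. On the resulting event, for every $\mathcal I$, the $d$ largest $\Lambda_j$ have average at most $4d$. Since $k\geq d$,
$$\sum_{i\in\mathcal I}\sum_jt_jv_j(x_{ij})^2\le\sum_jt_j\Lambda_j\le4dk.$$
This rules out $d$ exceptional rows. □

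Call $\varphi:\mathbb R\to[0,1]$ a *profile* if it is even, nonincreasing on $[0,\infty)$, and at most $C\chi$. Its upper Moreau envelope
$$\varphi^\kappa(z)=\sup_u\{\varphi(z-u)-\kappa u^2\},\qquad\kappa>0,$$
is again a profile. For example, $\varphi_0^\kappa(z)=(1-\kappa z^2)_+$. Every profile satisfies
$$\int|\varphi(z+u)-\varphi(z)|\,dz\le2|u|.\tag{4}$$

**Lemma 4.** *Fix a profile $\varphi$ and $\kappa,R,\delta,c_0>0$. For all large $n$ and each $w\le1$ with $nw\ge n^{c_0}D^2$, the following holds with probability at least $1-n^{-2}$. Every additive $f$ with $\Omega(f)\le Rw^{3/2}$ satisfies*
$$P_n\varphi(E_f/w)\le P\varphi^\kappa(E_f/w)+(\kappa R^2+\delta)w.$$

**Proof.** Divide $Y$ and $f$ by $w$, keep the same names, and put $M=nw$. The conditional density of $Y$ is now at most $Bw$, and
$$\sum_jN(f_j)\le A:=R\sqrt{M/D}.$$
All $o(\cdot)$ terms below are uniform in $w$ and $f$.

Convolve $z\mapsto\varphi((|z|-2\delta)_+)$ with a smooth, even, unimodal density supported on $[-\delta,\delta]$. This gives a profile $\psi$ whose first three derivatives are bounded by $C\chi$. Moreover,
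$$\varphi(z)\le\psi(z')\ \text{ if }|z-z'|\le\delta,\qquad\int|\psi^\kappa-\varphi^\kappa|\le6\delta.\tag{5}$$
The second inequality follows from $\varphi^\kappa(z)\le\psi^\kappa(z)\le\varphi^\kappa((|z|-3\delta)_+)$.

We use the parameters
$$U=n^{c_0/16},\quad Q=U^{\frac{1-\alpha}{1+\alpha}},\quad L=\Big\lceil\frac{DU}Q\Big\rceil,\quad k=\Big\lceil\frac{QM}D\Big\rceil,\quad\zeta=\frac Ak,\quad\eta=\frac{UD}{\sqrt M}.$$
The hypothesis on $w$ gives $\eta\le U^{-7}$ and $\zeta\sqrt D\le\min(\eta,R/Q)$ for large $n$. The number $d$ in Lemma 3 satisfies $d\le k$ and $d=o(M)$.

*Step 1: Reduction to finite classes.* Fix a sample in the event of Lemma 3, and fix $f$. Centering does not increase $N$. We may therefore write $f=c+\sum_jf_j$ with centered components and $|c|\le A$. Split $f_j=l_j+h_j$ into its frequencies $|\ell|\le L$ and $|\ell|>L$.

The high frequencies satisfy
$$\sum_j|h_j|_1\le\frac A\gamma\Big(\sum_{|\ell|>L}b_\ell\Big)^{1/2}\le\rho:=\frac{C\sqrt M}{Q}.$$
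By the same estimate, frequencies above a large fixed power $n^{C}$ contribute $o(1)$ uniformly, and we discard them. What remains of $\sum_jh_j$ is the expectation of a random function that equals either zero or some $\pm\rho e_\ell(x_j)$. Let $\tilde h=\sum_j\tilde h_j$ be the average of $\lceil M/Q\rceil$ independent copies. Its expected squared $L_2$ error is at most $C/Q$. By Hoeffding's inequality, its error at a given point exceeds $\delta/3$ with probability at most $2e^{-cQ}$.

For the low frequencies, consider each $j$ with $0<N(l_j)<\zeta$, and put $t_j=N(l_j)/\zeta$. Independently, replace $l_j$ by $l_j/t_j$ with probability $t_j$, and by zero otherwise. Leave the other $l_j$ unchanged, and call the results $\tilde l_j$. The expected squared $L_2$ error and the variance of $\sum_jN(\tilde l_j)$ are both at most $A\zeta\le R^2/Q$.

Apply Lemma 3 with $v_j=l_j/N(l_j)$. At all but $d$ sample points, the error has variance at most $4k\zeta^2\le4R^2/Q$. Its summands are centered and bounded by $C/Q$, by (3). At each such point, Bernstein's inequality bounds the probability of an error above $\delta/3$ by $2e^{-cQ}$.

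Choose a realization for which all these errors are small. Round $c$ and the coefficients of the $\tilde l_j$ toward zero on the grid $n^{-3}\mathbb Z$. We obtain $\tilde f=\tilde c+\sum_j(\tilde l_j+\tilde h_j)$ with
$$\|\tilde f-f\|_2=o(1),\qquad|\tilde f(x_i)-f(x_i)|\le\delta\ \text{ for all but }d\text{ indices }i.\tag{6}$$
Furthermore, $\sum_jN(\tilde l_j)\le A+1$. At most $2k$ of the $\tilde l_j$ are nonzero, because each nonzero one had $N(\tilde l_j)\ge\zeta$ before rounding.

Now separate the large coordinates:
$$T=\mathcal S\cup\{j:\sqrt D\,N(f_j)>\eta\ \text{ or }\ |\tilde h_j|_1>\eta\},\qquad|T|\le\frac{CM}{UD}.$$
Write $\tilde f=f_T+g$, where $g=\sum_{j\notin T}g_j$ and $g_j=\tilde l_j+\tilde h_j$. Since $\sum_{j\notin T}\|f_j\|_2^2\le A\eta/\sqrt D=RU$, orthogonality and (6) give
$$|g_j|_1\le2\eta,\qquad\|g\|_2^2\le2RU,\qquad\sum_{j\notin T}N(\tilde l_j)\le A+1.\tag{7}$$

Call $(T,f_T,\tilde h)$ a *pattern*. The patterns lie in a deterministic set whose log-cardinality is at most
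$$C(|T|L+M/Q)\log n=o(M).$$
For a given pattern, let $\mathcal G$ consist of all $g=\sum_{j\notin T}(\tilde l_j+\tilde h_j)$ that satisfy (7), where the $\tilde l_j$ are centered grid polynomials of degree at most $L$ and at most $2k$ are nonzero. This class is deterministic, and $\log|\mathcal G|\le CMU\log n$.

From now on the sample is unconditioned, and we fix a pattern with $\mathcal G\neq\emptyset$. The variables $\tilde y_i=y_i-f_T(x_i)$ have density at most $Bw$. They are independent of the coordinates outside $T$. Define
$$F(v)=\mathbb E\psi^\kappa(\tilde y_1-v),\qquad\mu(g)=PF(g(X)),\qquad Z=\max_{g\in\mathcal G}\sum_i\big[\psi(\tilde y_i-g(x_i))-\mu(g)\big].$$
Then $\mu(g)=P\psi^\kappa(E_{f_T+g})$. The function $F$ is bounded by $Cw$ and, by (4), is $Cw$-Lipschitz. Steps 2 and 3 prove
$$\mathbb EZ\le(\kappa R^2+o(1))M,\tag{8}$$
uniformly over patterns.

*Step 2: Gaussian replacement.* Identify functions with their coefficient vectors. For $j\notin T$, we have $g_j(x_{ij})=\langle g_j,\xi_{ij}\rangle$, where $\xi_{ij}=(e_\ell(x_{ij}))_{0<|\ell|\le n^C}$. These blocks are independent and centered, with identity covariance. Replace each block, independently with probability $t$, by a standard Gaussian vector. With $\beta=U^2$, set
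$$z_i(g)=\tilde y_i-\sum_j\langle g_j,\xi_{ij}\rangle,\qquad\Psi=\frac1\beta\log\sum_{g\in\mathcal G}\exp\Big(\beta\sum_i[\psi(z_i(g))-\mu(g)]\Big).$$
The quantity $\Psi$ differs from the corresponding maximum by at most $\beta^{-1}\log|\mathcal G|=o(M)$. Let $\operatorname{Av}$ denote the average over $\mathcal G$ with weights proportional to these exponentials.

The derivative of $\mathbb E\Psi$ in $t$ is the sum over $(i,j)$ of the expected change caused by switching the type of block $(i,j)$. Expand $\Psi$ along $s\xi_{ij}$, $0\le s\le1$. The terms of order at most two at $s=0$ have the same expectation for both types. Direct differentiation and Hölder's inequality give
$$|\partial_s^3\Psi|\le C\beta^2\operatorname{Av}\big[\chi(z_i(g))\,|\langle g_j,\xi_{ij}\rangle|^3\big].$$

The functions $\psi$ and $\log\chi$ are Lipschitz. By (7), varying $s$ therefore changes each weight, multiplied by $\chi(z_i(g))$, by a factor between $\Theta^{-1}$ and $\Theta:=\exp(C\beta\eta\|\xi_{ij}\|_\infty)$. Since $\beta\eta\le U^{-5}$, both types of block satisfy
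$$\mathbb E\big[\Theta|\langle g_j,\xi_{ij}\rangle|^3\big]\le C\eta\|g_j\|_2^2,\qquad\mathbb E\Theta^{-1}\ge\tfrac12.$$
At $s=0$, the weights and $z_i(g)$ are independent of the block. Pass to $s=0$ and use the first inequality, and then restore the block using the second. Summing over $(i,j)$ gives
$$\Big|\frac d{dt}\mathbb E\Psi\Big|\le C\beta^2\eta\,\mathbb E\operatorname{Av}\Big[\|g\|_2^2\sum_i\chi(z_i(g))\Big]\le C\beta^2\eta U\,\mathbb E\max_g\sum_i\chi(z_i(g)).$$

Given all the blocks, the $z_i(g)$ are independent and $\mathbb Ee^{\chi(z_i(g))}\le1+Cw$. The last expectation is thus at most $CM+\log|\mathcal G|$. Hence the derivative is $O(M\log n/U)=o(M)$. We conclude that $\mathbb EZ=\mathbb EZ_1+o(M)$, where
$$Z_1=\max_gH(g,\mathbf Gg),\qquad H(g,z)=\sum_i\psi(\tilde y_i-z_i)-n\mu(g),$$
and $\mathbf G$ is a standard Gaussian matrix.

*Step 3: The Gaussian problem.* This step follows [16]. We use Gordon's inequality [24,25] in the following form. Let $\omega,\xi$ be independent standard Gaussian vectors. If $(g,z)$ and $v$ range over compact sets and $W(g,z,v)$ is continuous, then
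$$\mathbb P\Big(\max_{g,z}\min_v[\langle v,\mathbf Gg\rangle+W]>c\Big)\le2\,\mathbb P\Big(\max_{g,z}\min_v\big[\|g\|_2\langle v,\omega\rangle+|v|\langle\xi,g\rangle+W\big]\ge c\Big).$$

Condition on $(\tilde y_i)$ and take $W=H(g,z)-\langle v,z\rangle$. Let $|z|\le b$ and $|v|\le\Lambda$, where $\Lambda$ is a Lipschitz constant of $H$ in $z$. The left max–min is at least $Z_1$ once $b\geq\max_g|\mathbf Gg|$. On the right, the inner minimum equals
$$H(g,z)-\Lambda\Big(\big|z-\|g\|_2\omega\big|-\langle\xi,g\rangle\Big)_+.$$
This is at most $H(g,z')$, where $z'$ is the projection of $z$ onto the ball with center $\|g\|_2\omega$ and radius $|\langle\xi,g\rangle|$. Use the definition of $\psi^\kappa$ and let $b\to\infty$. We get $\mathbb P(Z_1>c)\le2\mathbb P(Z_2\ge c)$, where
$$Z_2=\max_g\Big\{\sum_i\psi^\kappa(\tilde y_i-\|g\|_2\omega_i)-n\mu(g)+\kappa\langle\xi,g\rangle^2\Big\}.$$

Three estimates control $Z_2$.

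- The sum depends on $g$ only through $\|g\|_2\le\sqrt{2RU}$. Bernstein's inequality on a grid of mesh $1/n$ shows that its expected maximal deviation from $n\mathbb EF(\|g\|_2\omega_1)$ is $O(\sqrt{M\log n})$.
- We have $\sum_jP|g_j|^3\le C\eta U\to0$, and $F/w$ is bounded and Lipschitz. Lyapunov's central limit theorem gives $n|\mathbb EF(\|g\|_2\omega_1)-\mu(g)|=o(M)$, uniformly in $g$.
- We have $|\langle\xi,g\rangle|\le(A+1)\max_jN^*(\xi_j)+|\langle\xi,\sum_{j\notin T}\tilde h_j\rangle|$. The last inner product is a single Gaussian variable with variance at most $2RU=o(M)$. Also, $(A+1)^2D=(R^2+o(1))M$.

Together with Lemma 1(ii), these estimates give $\mathbb E(Z_2-\kappa R^2M)_+=o(M)$. Integrating the tail comparison proves (8).

*Step 4: Union bound.* Talagrand's inequality [26] applies to a maximum $Z$ of sums of independent, uniformly bounded terms. It states that
$$\mathbb P(Z\ge\mathbb EZ+t)\le C\exp\big(-ct^2/(V+t)\big),$$
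where $V$ is the expected maximum of the sums of their squares. Since $0\le\psi\le1$ and $0\le\mu(g)\le Cw$, we have $V\le C(\mathbb EZ+CM)\le CM$. Thus $Z\le(\kappa R^2+2\delta)M$ outside an event of probability $Ce^{-cM}$. This allows a union bound over the $e^{o(M)}$ patterns.

Intersect the resulting event with that of Lemma 3. By (4)–(6), every $f$ then satisfies
$$\begin{aligned}nP_n\varphi(E_f)&\le nP_n\psi(E_{\tilde f})+d\\&\le nP\psi^\kappa(E_{\tilde f})+(\kappa R^2+3\delta)M\\&\le nP\varphi^\kappa(E_f)+\big(\kappa R^2+(4+6B)\delta\big)M.\end{aligned}$$
Rescaling $\delta$ completes the proof. □

We will use Lemma 4 in the following form. Suppose that $w$ is as in the lemma and $\sigma/w\to a\in[0,1]$. For fixed $\kappa$ and $R$, uniformly over $\Omega(f)\le Rw^{3/2}$,
$$P_n\varphi_\sigma(E_f)\le P\varphi_a^\kappa(E_f/w)+\kappa\,\Omega(f)^2/w^2+o_{\mathbb P}(w).\tag{9}$$
To see this, apply the lemma on a finite grid of radii to $\varphi_{a'}$ with $a'>a$. Then note that $\int(\varphi_{a'}^\kappa-\varphi_a^\kappa)\to0$ as $a'\downarrow a$, by dominated convergence.

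We can now identify the limit of the estimator.

**Theorem 1.** *Under Assumptions 1 and 2, the estimator (1) has the following limits in probability.*

*(a) Suppose that $\tau_n\to0$ and $PY^2<\infty$. Let $\bar f$ minimize $\|Y-f\|_2$ over $\mathcal F_{\mathcal S}$. Then*
$$\|\hat f-\bar f\|_2\to0.$$

*(b) Suppose that $\tau_n\to\tau\in(0,\infty)$. Then*
$$\mathcal T_\tau(\hat f)\to\sup_{f\in\mathcal F_{\mathcal S}}\mathcal T_\tau(f).$$

*(c) Suppose that $\tau_n\to\infty$, and put $w=\max(\sigma,\tau_n^{-2})$. Assume that $\sigma\lambda_1=o(w)$ and that $w\ge n^{-\nu}$ for some $\nu<\frac{1-\alpha}{1+\alpha}$. Then*
$$\mathcal R(f^*)-\mathcal R(\hat f)\to0.$$
*Both side conditions hold if $\lambda_1\to0$ and $\alpha<2/3$.*

**Proof.** (a) Put $R_0=\|Y-\bar f\|_2$. Lemma 2 with $u_i=y_i-\bar f(x_i)$ gives an interpolant, so
$$J(\hat f)\ge1-\tau_n(R_0+o_{\mathbb P}(1)).$$
Since $\varphi_\sigma\le1$, it follows that $\Omega(\hat f)\le R_0+o_{\mathbb P}(1)$ and $P_n\varphi_\sigma(E_{\hat f})\to1$. Inequality (9) with $w=1$ and $a=0$ now gives, for each fixed $\kappa$,
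$$P\min(E_{\hat f}^2,1/\kappa)\le R_0^2+o_{\mathbb P}(1).\tag{10}$$

We next remove the truncation. Each $f\in\mathcal F$ is a sum of independent terms bounded by $r$, so $\|f\|_4\le C(\|f\|_2+r)$. If $\|f\|_2\ge r$, the Paley–Zygmund inequality gives $P(|f|\ge\|f\|_2/2)\ge c$. On the other hand, (10) gives
$$P(|\hat f|\ge2\kappa^{-1/2})\le\kappa(R_0^2+PY^2)+o_{\mathbb P}(1).$$
Taking $\kappa$ small shows that $\|\hat f\|_4\le C$ with probability tending to one. On this event, the functions $E_{\hat f}^2$ are uniformly integrable. Hence (10) implies $\|Y-\hat f\|_2^2\le R_0^2+o_{\mathbb P}(1)$.

Every $f\in\mathcal F$ can be written as $f_0+g$, with $f_0\in\mathcal F_{\mathcal S}$ and with $g$ centered and independent of $(X_{\mathcal S},Y)$. By convexity of $\mathcal F_{\mathcal S}$, we have $\|Y-f\|_2^2\ge R_0^2+\|f-\bar f\|_2^2$. This proves (a).

(b) Denote the supremum by $\mathcal T^*$. For $f=f_0+g$ as above, conditioning on $g$ and applying Jensen's inequality to the square root gives $\mathcal T_\tau(f)\le\mathcal T^*$.

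For fixed $f_0\in\mathcal F_{\mathcal S}$ and $t>0$, apply Lemma 2 with
$$u_i=(y_i-f_0(x_i))\,\mathbf 1\{|y_i-f_0(x_i)|\le t\}.$$
Choosing $f_0$ and $t$ nearly optimal gives $J(\hat f)\ge\mathcal T^*-o_{\mathbb P}(1)$. Also, $J(\hat f)\ge J(0)\ge0$ gives $\Omega(\hat f)\le2/\tau$ with probability tending to one.

Let $v(t)=P[E_{\hat f}^2\mathbf 1\{|E_{\hat f}|\le t\}]$, which is continuous in $t$. Inequality (9) with $w=1$ and $\kappa=t^{-2}$ yields
$$J(\hat f)\le P(|E_{\hat f}|\le t)+\frac{\Omega(\hat f)^2-v(t)}{t^2}-\tau\Omega(\hat f)+o_{\mathbb P}(1).$$
This is uniform in $t\in[\delta,1/\delta]$, because the bound in (9) is uniformly Lipschitz in $\kappa$ on that range.

If $v(\delta)\ge\Omega(\hat f)^2$, take $t=\delta$. If $v(1/\delta)\le\Omega(\hat f)^2$, take $t=1/\delta$. Otherwise, choose $t$ with $v(t)=\Omega(\hat f)^2$. Since $\mathcal T_\tau\ge0$, each case gives
$$J(\hat f)\le\mathcal T_\tau(\hat f)+C\delta+o_{\mathbb P}(1).$$
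Letting $\delta\downarrow0$ proves (b).

(c) The condition $w\ge n^{-\nu}$ makes Lemma 4 available at all scales in $[w,1]$. By passing to subsequences, we may assume that
$$\sigma/w\to a\in[0,1],\qquad\tau_n\sqrt w\to t\in[1,\infty].$$
Put $b^*=\mathcal R(f^*)>0$ and $\hat R=\Omega(\hat f)/w^{3/2}$.

We first bound $\hat R$. Apply Lemma 4 to $\varphi_1$, with $\kappa=R=1$, at all dyadic scales in $[w,1]$. With probability tending to one, every $f$ satisfies
$$P_n\varphi_\sigma(E_f)\le C\max\{w,\Omega(f)^{2/3}\};$$
for $\Omega(f)>1$ this is trivial. Since $J(\hat f)\ge0$, we obtain $\tau_n\sqrt w\,\hat R\le C\max(1,\hat R^{2/3})$. Thus $\hat R\le C$ and $J(\hat f)\le Cw$. If $t=\infty$, then $\hat R\to0$.

The density of $E_f$ is bounded and Lipschitz, uniformly in $f$, and $w\to0$. With $I(\kappa)=\int\varphi_a^\kappa$, inequality (9) therefore becomes
$$w^{-1}P_n\varphi_\sigma(E_{\hat f})\le\mathcal R(\hat f)I(\kappa)+\kappa\hat R^2+o_{\mathbb P}(1).\tag{11}$$
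The penalty of $f^*$ in $J$ is $O(\tau_n\sqrt{D/n})=O(\sigma\lambda_1)=o(w)$.

Suppose that $t=\infty$. Then $w=\sigma$ eventually, and $J(f^*)/w\to b^*\int\varphi_1$. Since $I(\kappa)\to\int\varphi_1$ as $\kappa\to\infty$, inequality (11) proves the claim.

Now suppose that $t<\infty$. Let $\mathcal C$ be the convex hull of the pairs
$$\Big(\int u(z)^2dz,\ \int\varphi_a(z-u(z))\,dz\Big),$$
where $u$ ranges over bounded measurable functions of compact support. Pointwise maximization gives $I(\kappa)=\sup_{(v,l)\in\mathcal C}(l-\kappa v)$. Because $u=0$ is allowed, Lagrange duality gives, for $v>0$,
$$\Gamma(v):=\inf_{\kappa>0}\{I(\kappa)+\kappa v\}=\sup\{l:(v',l)\in\mathcal C,\ v'\le v\}.$$

Apply Lemma 2 with $f_0=f^*$ and $u_i=w\,u(\epsilon_i/w)$. To realize a convex combination, use different functions $u$ on fixed fractions of the sample. Since $nw\to\infty$, Chebyshev's inequality shows that a pair $(v,l)\in\mathcal C$ yields
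$$\|u\|_n^2=w^3(b^*v+o_{\mathbb P}(1)),\qquad P_n\varphi_\sigma(E_f)=w(b^*l+o_{\mathbb P}(1)).$$
Consequently,
$$J(\hat f)/w\ge G^*-o_{\mathbb P}(1),\qquad G^*:=\sup_{v>0}\big\{b^*\Gamma(v)-t\sqrt{b^*v}\big\}.\tag{12}$$
The number $G^*$ is finite because $J(\hat f)\le Cw$. It is positive because $u(z)=z\mathbf 1\{|z|\le\delta\}$ gives at least $2b^*\delta-O(\delta^{3/2})$. Since $\Gamma$ is nondecreasing, including $v=0$ does not change the supremum.

Let $(b,R)$ be any limit in distribution of $(\mathcal R(\hat f),\hat R)$. Then $b\le b^*$. By (11) and (12), almost surely,
$$G^*\le bI(\kappa)+\kappa R^2-tR\qquad\text{for all rational }\kappa>0.$$
This forces $b>0$. Take the infimum over $\kappa$ and put $v=R^2/b$:
$$G^*\le b\Big(\Gamma(v)-t\sqrt{v/b}\Big)\le b\Big(\Gamma(v)-t\sqrt{v/b^*}\Big)\le\frac b{b^*}G^*.$$
Hence $b=b^*$, which proves the convergence.

Finally, suppose that $\lambda_1\to0$. Then $\sigma\lambda_1=o(w)$, and
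$$w^3\ge\sigma^2\tau_n^{-2}\ge cD/n=n^{-1/(1+\alpha)+o(1)}.$$
The second side condition follows when $1/3<1-\alpha$. □

**Remark 1.** *For every $\alpha\in(0,1)$, the side conditions in (c) also hold if $\lambda_1\to0$ and $\tau_n\to\infty$ with $\tau_n=n^{o(1)}$. The location of the threshold is therefore sharp for every smoothness.*

**Remark 2.** *Part (c) includes severe overfitting. If $\sigma\tau_n^2\to0$, then (12) gives $\hat{\mathcal R}^\sigma(\hat f)\ge cw/\sigma\to\infty$, whereas $\mathcal R(\hat f)\le B$. The estimator is consistent even though its empirical metric diverges. The scale $\tau_n^{-2}$ takes over the role of the bandwidth.*

## 4. Evaluation on a Synthetic Example

We evaluate the limits exactly for one skewed distribution. Let $\epsilon$ be independent of $X$, with the shifted Gamma density
$$q(z)=\tfrac16(z+3)_+^3e^{-(z+3)}.$$
This density is log-concave and has two bounded derivatives. Its mode is $0$ and its mean is $1$.

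**Corollary 1.** *Let Assumptions 1 and 2 hold with this noise.*

*(i) If $\tau_n\to0$, then in probability*
$$\|\hat f-(f^*+1)\|_2\to0,\qquad\mathcal R(f^*)-\mathcal R(\hat f)\to\frac{27e^{-3}-64e^{-4}}6\approx0.0287.$$

*(ii) If the excess error tends to zero in probability, then*
$$\sigma\sqrt n\,\lambda_1^{1-\alpha}\lambda_2^\alpha\to\infty.\tag{13}$$

*(iii) If $\lambda_1\to0$ and $\alpha<2/3$, condition (13) is also sufficient.*

**Proof.** Part (i) follows from Theorem 1(a), because $\bar f=f^*+1$ and $\mathcal R$ is Lipschitz in $L_2$. Part (iii) is Theorem 1(c).

For (ii), in view of (i), it suffices to consider a subsequence with $\tau_n\to\tau\in(0,\infty)$. We have $\mathcal T_\tau(f^*)>0$, so its supremum is attained at $\mathcal A=\{|\epsilon|\le t\}$ for some $t\in(0,\infty]$. The inequality $3\log\frac{3+z}{3-z}>2z$ on $(0,3)$ shows that $q(z)>q(-z)$ for all $z>0$. Thus the conditional mean $c$ of $\epsilon$ on $\mathcal A$ is positive. Subtracting $c$ strictly lowers the second moment on $\mathcal A$, so
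$$\mathcal T_\tau(f^*+c)>\mathcal T_\tau(f^*).$$

If the excess error vanished, then $P(|\hat f-f^*|>\delta)\to0$ for every $\delta>0$. Intersecting events with $\{|\hat f-f^*|\le\delta\}$ gives
$$\mathcal T_\tau(\hat f)\le\mathcal T_\tau(f^*)+P(|\hat f-f^*|>\delta)+\tau\delta.$$
For small $\delta$, this contradicts Theorem 1(b). □

We now compare with Theorem 1 of [1], taking $\tilde p=p=n^3$ in its notation. That theorem and its proof prescribe
$$\lambda_1\asymp(\log n)^{1/4}n^{-\frac1{2+2\alpha}},\qquad\lambda_2=\lambda_1^2,\qquad\sigma=n^{-\frac1{8+8\alpha}+o(1)}.$$
Assumption 2 holds, and $\tau_n\asymp\sigma(\log n)^{(1+\alpha)/4}\to0$. Our example meets the hypotheses of that theorem, yet its excess error tends to a positive constant. Thus, for every $\alpha\in(0,1)$, the stated bound cannot hold with a constant independent of $p$. The example says nothing about fixed $p$.

**Remark 3.** *In the proof in [1], the deviation term contains a factor $\sigma^{-2}$ and a sum over all coordinates. It is then bounded as though only $\mathcal S$ contributed. Absorbing this term would require penalties larger by a factor of about $\sigma^{-2}$. Corollary 1 and Remark 1 show that the critical factor for consistency is only $\sigma^{-1}(\log n)^{-(1+\alpha)/4}$.*

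## 5. Conclusions

For independent uniform covariates, a periodic Sobolev kernel, polynomial dimension $p\ge n^3$ and the usual penalty ratio, we located the penalty threshold at which mode-based additive models become consistent. Below it, under finite variance, the estimator converges to the least-squares target even though its bandwidth vanishes. At the threshold, it optimizes a trimmed least-squares criterion. Above it, under the side conditions of Theorem 1(c), its excess modal error tends to zero. Convergence rates just above the threshold, and the corresponding limits for dependent covariates, remain open.
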